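# Worst Cases for Greedy Edge Weight Reduction in Directed, Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a directed, acyclic graph with $m$ edges whose non-negative integer weights can be lowered at unit cost. The greedy algorithm shortens the longest paths of $G$ by repeatedly reducing a minimum cut of these paths. It is optimal for series-parallel graphs. We bound how far from optimal it can be on other graphs, taking the worst case over the choices among minimum cuts. When the longest path is to be shortened by an integer $k$, the worst-case ratio is exactly $H_k=1+\frac12+\dots+\frac1k$. This answers a question of Luo, Jin, and Ye, who asked whether the ratio is constant. In terms of $m$ the ratio is $\Theta(\log m)$, already for oriented trees. When the length is to be minimized under a budget, the ratio is $\Theta(\sqrt m)$. When a weighted sum of length and cost is to be minimized, it lies between $1+1/\mathrm e$ and $1+1/\sqrt2$. On graphs in which every minimum cut encountered is unique, the lower bounds $H_k$ and $1+1/\mathrm e$ are still approached, and the ratio for a budget is still polynomial in $m$.

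**Keywords:** Analysis of algorithms; directed, acyclic graphs; greedy algorithms; longest paths; project crashing.

## 1 Introduction

The longest path of a directed, acyclic graph (dag) gives the duration of a project or the delay of a circuit. A natural way to shorten it is to find the cheapest set of edges meeting all longest paths, reduce these edges, and repeat. Hambrusch and Tu [4] prove that this greedy algorithm is optimal for series-parallel graphs, and they remark that it fails for general dags. In this paper we determine the extent of the failure. It is logarithmic, polynomial, or constant, depending on which of their three linear reduction problems is being solved.

Let $G$ be a dag with $n+1$ vertices, $m$ edges, a single source $v_0$, and a single sink $v_n$. Parallel edges are allowed, and edge $e$ has a non-negative integer weight $d(e)$. Unless other endpoints are named, a *path* leads from $v_0$ to $v_n$. A *reduction* $R$ chooses a real $r(e)$ with $0\le r(e)\le d(e)$ for each edge, and $G_R$ is the graph with weights $d(e)-r(e)$. We write $L(G_R)$ for its longest path length and $M(G_R)=\sum_e r(e)$ for the cost of $R$. Let $L_0\ge1$ be the longest path length of $G$. The problems of [4] are the following.

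- *$(G,L)$-problem.* Minimize $M(G_R)$ subject to $L(G_R)\le L$.
- *$(G,M)$-problem.* Minimize $L(G_R)$ subject to $M(G_R)\le M$.
- *Tradeoff problem.* Minimize $L(G_R)+\gamma M(G_R)$ for a given $\gamma>0$.

We briefly review what is known. All three problems are linear programs, and exact flow methods go back to Fulkerson [3] and Kelley [6]. The exact cut methods of Phillips and Dessouky [9] and Hochbaum [5] take back earlier reductions, which the greedy algorithm never does. The work closest to ours is that of Luo, Jin, and Ye [7], who also allow edge costs and lower limits on the weights. They prove that shortening the longest path greedily by an integer $k$ costs at most $H_k$ times the optimum. They give an example with ratio $7/5$ and ask whether a constant bound holds. Our examples lie in a special case of their model. We know of no earlier worst-case analysis for the other two problems.

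The *ratio* of the algorithm is the value of its solution divided by the optimum. Before Section 6, a worst-case ratio ranges over all instances and all ways of breaking ties between minimum cuts.

Section 2 describes the algorithm and derives a lower bound on the cost of any reduction. In Section 3 we consider the $(G,L)$-problem. For every $k$ we construct a dag with ratio exactly $H_k$, on which no part of the greedy reduction can be taken back afterwards. We show that the worst-case ratio is $(1+o(1))\ln h$ when paths have at most $h$ edges, and that it is $\Theta(\log m)$ both for dags and for oriented trees. Section 4 treats the $(G,M)$-problem. If the optimal length is $L^*$, the greedy length is at most $(\sqrt{m/2}+\frac12)L^*$ and at most $\sqrt{2L_0L^*}$. One family of dags matches both bounds up to constant factors. Section 5 places the ratio for the tradeoff problem between $1+1/\mathrm e\approx1.368$ and $1+1/\sqrt2\approx1.707$; we do not determine its exact value. Section 6 gives versions of the lower bounds that hold for every way of breaking ties.

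## 2 Greedy reduction for general dags

### 2.1 The algorithm

A *cut* is a set of edges of positive current weight that meets every longest path. The algorithm performs steps numbered $\ell=L_0,L_0-1,\dots,1$. Step $\ell$ chooses a cut $C_\ell$ of minimum cardinality and lowers the weight of each of its edges by 1. We call the sequence of cuts a *run*.

Let $d_\ell$ be the weights before step $\ell$, and let $d_0$ be the final weights. For real $x\in[0,L_0]$, define $d_x$ by linear interpolation. We call $d_x$ the weights at *level* $x$. Put

$$c(x)=|C_{\lceil x\rceil}|\quad(x>0),\qquad T(x)=\int_x^{L_0}c(y)\,dy .$$

Thus $T(x)$ is the cost of reaching level $x$. For the $(G,L)$-problem the algorithm stops at level $L$. For the $(G,M)$-problem it stops at the smallest $x$ with $T(x)\le M$. For the tradeoff problem it stops at an $x$ minimizing $x+\gamma T(x)$.

We call paths *independent* if no two of them share an edge of positive current weight.

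**Lemma 2.1** *At every level $x>0$ the longest path length is $x$, and there are $c(x)$ independent longest paths. The function $c$ is non-increasing.*

**Proof:** Assume that the longest path length before step $\ell$ is $\ell$. In the subgraph formed by the longest paths, every path is a longest path. Give its edges of positive weight capacity 1 and its other edges infinite capacity. The max-flow min-cut theorem [2] yields $|C_\ell|$ independent longest paths. Each of them meets $C_\ell$, and no two meet it in the same edge, so each meets it exactly once. These paths therefore have length $x$, and remain independent, at every level $x\in[\ell-1,\ell]$.

Since the weights are integers, every path has length at most $\ell-1$ after the step. By interpolation, no path is longer than $x$ at level $x\in[\ell-1,\ell]$. Finally, if $\ell>1$, then $C_{\ell-1}$ meets each of our paths in a different edge. Hence $|C_{\ell-1}|\ge|C_\ell|$. □

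The version of the algorithm in [4] keeps a cut until one of its edges reaches weight 0 or a path avoiding it becomes longest. By Lemma 2.1 the cut stays minimum during this time, so our upper bounds apply to that version. The steps specified in our examples change the cut only at such events, so the lower bounds apply as well.

We use the following test to verify examples. Suppose that all paths have length at most $\ell$, and that lowering a set $C$ of positive edges by 1 leaves all paths with length at most $\ell-1$. If there are $|C|$ edge-disjoint paths of length $\ell$ before the change, then $C$ is a minimum cut. When we specify only the first steps of a run, the remaining steps are arbitrary.

### 2.2 A lower bound on the cost of any reduction

Fix a run and an arbitrary reduction $R^*$. Write $r^*$ for its edge reductions, $d^*=d-r^*$, $L^*=L(G_{R^*})$, and $M^*=M(G_{R^*})$. The next lemma charges $R^*$ for several families of independent paths at once. It avoids double counting by charging each family for a different part of the weight of an edge.

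**Lemma 2.2** *Let $0=x_0<x_1<\dots<x_q\le L_0$ and $0\le u_i\le c(x_i)$. Then*

$$M^*\ge\sum_{i=1}^q u_i\,(x_i-x_{i-1}-L^*).$$

**Proof:** Let $\mu_i(e)$ be the length of the intersection of the intervals $[d_{x_{i-1}}(e),d_{x_i}(e)]$ and $[d^*(e),d(e)]$. For different $i$, the intervals of the first kind have disjoint interiors. Hence $\sum_i\mu_i(e)\le r^*(e)$. Also,

$$\mu_i(e)\ge d_{x_i}(e)-d_{x_{i-1}}(e)-d^*(e).$$

Take $c(x_i)$ independent longest paths at level $x_i$. Each has length $x_i$ under $d_{x_i}$, at most $x_{i-1}$ under $d_{x_{i-1}}$, and at most $L^*$ under $d^*$. The sum of $\mu_i$ along it is thus at least $\max\{0,x_i-x_{i-1}-L^*\}$. An edge with $\mu_i(e)>0$ has positive weight at level $x_i$ and lies on at most one of the paths. So $\sum_e\mu_i(e)\ge u_i(x_i-x_{i-1}-L^*)$. Summing over $i$ proves the lemma. □

The case $q=1$ gives

$$c(x)\le \frac{M^*}{x-L^*}\qquad\text{for }L^*<x\le L_0. \tag{1}$$

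For integer levels, this is the inequality underlying the analysis in [7].

For the $(G,M)$-problem and the tradeoff problem we choose the $x_i$ at random. For $t>0$, let $y(t)$ be the largest $x$ with $c(x)\ge t$, or 0 if there is no such $x$. Since $c$ is non-increasing, every $W>0$ satisfies

$$\int_0^{L_0}\min\{c(x),W\}\,dx=\int_0^W y(t)\,dt. \tag{2}$$

**Lemma 2.3** *For $a>0$ define*

$$\Phi(y)=\begin{cases}0&\text{if }y\le L^*,\\[2pt] (y-L^*)^2/(2a)&\text{if }L^*\le y\le L^*+a,\\[2pt] a/2+(1-L^*/a)(y-L^*-a)&\text{if }y\ge L^*+a.\end{cases}$$

*Then $M^*\ge\int_0^W\Phi(y(t))\,dt$ for every $W>0$.*

**Proof:** Choose $\theta$ uniformly in $(L^*,L^*+a]$. Let $x_1,x_2,\dots$ be those of the numbers $\theta,\theta+a,\theta+2a,\dots$ that do not exceed $L_0$. Put $u_i=\min\{c(x_i),W\}$, which is the measure of the set of $t\in(0,W]$ with $y(t)\ge x_i$. Lemma 2.2 gives

$$M^*\ge\int_0^W\ \sum_{i\ge1:\;x_i\le y(t)}(x_i-x_{i-1}-L^*)\;dt .$$

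Consider the inner sum for a fixed value $y=y(t)$. The first point contributes $\theta-L^*$ if $\theta\le y$. The expectation of this contribution is $0$, $(y-L^*)^2/(2a)$, and $a/2$ in the three cases of the definition. Each later point not exceeding $y$ contributes $a-L^*$, and the expected number of these points is $\max\{0,y-L^*-a\}/a$. The inner sum therefore has expectation $\Phi(y)$. □

## 3 Greedy reduction for a given L

### 3.1 Upper bounds

The first two bounds below use the harmonic charging familiar from set covering [1]. Part (i) is due to Luo, Jin, and Ye [7].

**Theorem 3.1** *Let $0\le L<L_0$. The ratio of any run for the $(G,L)$-problem is at most*

*(i) $H_k$, if $k=L_0-L$ is an integer;*

*(ii) $H_m$;*

*(iii) $(1+\ln(h/\delta))/(1-\delta)$ for every $0<\delta<1$, if no path has more than $h$ edges.*

**Proof:** Let $R^*$ be optimal, so that $L^*\le L$. By (1), we have $c(L+z)\le M^*/z$ for $0<z\le L_0-L$. Summing over $z=1,\dots,k$ gives (i). The set of $x>L$ with $c(x)\ge i$ has measure at most $M^*/i$. Summing over $i=1,\dots,m$ gives (ii).

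For (iii), set $\psi_z(e)=\min\{r^*(e),z\}$ if $r^*(e)\ge\delta z/h$, and $\psi_z(e)=0$ otherwise. Consider a longest path at level $L+z$. Its edges of positive current weight have total original weight at least $L+z$, so $R^*$ reduces them by at least $z$ in total. Their $\psi_z$-values sum to at least $(1-\delta)z$: either one of them has $r^*(e)\ge z$, or the discarded values sum to at most $\delta z$. Lemma 2.1 now gives

$$(1-\delta)\,z\,c(L+z)\le\sum_e\psi_z(e).$$

Since $\int_0^\infty\psi_z(e)\,z^{-1}dz=r^*(e)(1+\ln(h/\delta))$, dividing by $z$ and integrating proves (iii). □

### 3.2 A dag with ratio $H_k$

We construct a dag $G(k,g)$ for integers $1\le g\le k$. Here we need only $g=1$; other values of $g$ are used in Section 5.

Let $K=\{2,\dots,k\}$ and $L=k-g+1$. For $A\subseteq K$, let $\|A\|$ be the number of elements of $A$ greater than $g$. For $A\subseteq K$ and for $A\subsetneq B\subseteq K$, respectively, put

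$$\nu(A)=|A|!\,|K\setminus A|!,\qquad \nu(A,B)=|A|!\,(|B\setminus A|-1)!\,|K\setminus B|!.$$

Besides $v_0$ and $v_n$, the graph has two vertices $A^-$ and $A^+$ for every $A\subseteq K$. Its edges are:

- $\nu(A)$ parallel *entry edges* $(v_0,A^-)$ of weight $\|A\|$;
- $\nu(A)$ parallel *core edges* $(A^-,A^+)$ of weight 1;
- $\nu(A)$ parallel *exit edges* $(A^+,v_n)$ of weight $L-\|A\|$, which is at least 1;
- for $A\subsetneq B$, $\nu(A,B)$ parallel *links* $(A^+,B^-)$ of weight $\|B\setminus A\|$.

The *label* of such a link is the smallest element of $B\setminus A$.

Each of the $k$ possible sizes of $A$ contributes $(k-1)!$ core edges, so there are $k!$ core edges and $k!$ exit edges. A path visits a chain $A_1\subsetneq\dots\subsetneq A_q$ and has length $L+q$. Hence $L_0=L+k$, and a path has at most $2k+1$ edges. Reducing all core edges to 0 gives length $L$ at cost $k!$.

**Lemma 3.2** *For $1\le j\le k$ there are $k!/j$ edge-disjoint paths, each containing exactly one link of each of the labels $2,\dots,j$ and no other link. For $j\ge2$ they cover all links of label $j$.*

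**Proof:** Let $J=\{2,\dots,j\}$. For every set $Y$ meeting $J$ we have

$$\sum_{X\subseteq Y,\ |X\cap J|=1}(|X|-1)!\,|Y\setminus X|!=|Y|!. \tag{3}$$

To see this, classify the orderings of $Y$ by the set $X$ of elements up to and including the first element of $J$.

Form a subgraph from all core edges, the entry edges with $A\cap J=\emptyset$, the exit edges with $J\subseteq A$, and the links with $|(B\setminus A)\cap J|=1$. We check that every vertex other than $v_0$ and $v_n$ has equal in-degree and out-degree in this subgraph.

Vertex $A^+$ has in-degree $\nu(A)$. If $J\subseteq A$, it is left by $\nu(A)$ exit edges and by no link. Otherwise it is left only by links, and (3) with $Y=K\setminus A$ shows that there are $\nu(A)$ of them. Vertex $B^-$ has out-degree $\nu(B)$. If $B\cap J=\emptyset$, it is entered by $\nu(B)$ entry edges and by no link. Otherwise it is entered only by links, and (3) with $Y=B$ shows that there are $\nu(B)$ of them.

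The subgraph is acyclic and thus decomposes into edge-disjoint paths. Each path starts at a set disjoint from $J$ and ends at a set containing $J$. Each of its links adds exactly one element of $J$, and this element is the label of the link. So every path has the stated links and $j$ core edges. As all $k!$ core edges are used, there are $k!/j$ paths. Finally, every link of label $j$ has $(B\setminus A)\cap J=\{j\}$ and belongs to the subgraph. □

**Lemma 3.3** *There is a run on $G(k,g)$ whose cut in step $L+j$ consists of the $k!/j$ links of label $j$, for $j=k,k-1,\dots,g+1$. It satisfies $c(L+g)\ge k!/g$.*

**Proof:** Let $g\le j\le k$, and lower every link of label greater than $j$ by 1. This is possible because links of label greater than $g$ have positive weight. A path with exactly $p$ links of label at most $j$ now has length $L+1+p$. The labels on a path are distinct, so $p\le j-1$ and no path is longer than $L+j$. The $k!/j$ paths of Lemma 3.2 have length exactly $L+j$. For $j\ge2$, that lemma also shows that there are exactly $k!/j$ links of label $j$. The test of Section 2.1 proves the first claim, and the paths for $j=g$ prove the second. □

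**Theorem 3.4** *For every $k\ge1$ there is an instance of the $(G,L)$-problem with $L_0-L=k$ and a run with ratio exactly $H_k$. In the resulting reduced graph every path has length $L$.*

**Proof:** Take $G(k,1)$ and the run of Lemma 3.3. At level $L+1$ every link has been lowered by 1, so every path has length $L+1$. There are $k!$ edge-disjoint paths, and hence the $k!$ exit edges form a minimum cut. Choose it for step $L+1$. Every path then has length $L$, and the total cost is $k!\,H_k$. The optimum is at most $k!$, and Theorem 3.1(i) gives equality. □

Since every edge ends up on a longest path, the solution cannot be improved by a final pass that takes back unnecessary reductions. Paths in $G(k,1)$ have at most $2k+1$ edges. Together with Theorem 3.1(iii) for $\delta=1/\ln h$, this gives the following.

**Corollary 3.5** *For dags whose paths have at most $h$ edges, the worst-case ratio for the $(G,L)$-problem is $(1+o(1))\ln h$ as $h\to\infty$.*

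### 3.3 Oriented trees

The graph $G(k,1)$ is large. We next show that a logarithmic ratio occurs on small graphs of very simple structure. An *oriented tree* is a dag whose underlying undirected graph is a tree. We bring it into our setting by merging its sources into $v_0$ and its sinks into $v_n$, which changes no path length. In-trees and out-trees become series-parallel in this way, so the greedy algorithm is optimal for them [4].

**Theorem 3.6** *For every $s\ge1$ there is an instance of the $(G,L)$-problem on an oriented tree with maximum degree 3 and $m=2^{s+2}-1$ edges, and a run with ratio at least $\frac12\log_2(m+1)$.*

**Proof:** Let $N=2^s$. Let $\kappa(i)$ be the largest power of 2 dividing $i$, let $\sigma_i=\sum_{1\le t<i}\kappa(t)$, and put $L=\sigma_N$. For $1\le i\le N$ take a core edge $(a_i,b_i)$ of weight 1, an edge of weight $\sigma_i$ from a new source to $a_i$, and an edge of weight $L-\sigma_i$ from $b_i$ to a new sink. For $i<N$, link $i$ is an edge $(b_i,a_{i+1})$ of weight $\kappa(i)$. The path $P(i,j)$ through core edges $i,\dots,j$ has length $L+(j-i+1)$. Reducing the core edges achieves length $L$ at cost $N$.

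The run has stages $z=N/2,N/4,\dots,1$. Stage $z$ consists of $z$ steps, each using as its cut the $N/(2z)$ links of original weight $z$. We claim that after $t$ steps of stage $z$, where $0\le t\le z$, no path is longer than $L+2z-t$.

Suppose the indices of the links of $P(i,j)$ include $\alpha$ odd multiples and $\beta$ even multiples of $z$. Then $j-i+1\le(\alpha+\beta+1)z$ and $\alpha\le\beta+1$. The path has been reduced by at least $\alpha t+2z\beta$. Its length therefore exceeds $L$ by at most

$$z+\alpha(z-t)-\beta z\le 2z-t-\beta t\le 2z-t,$$

as claimed. The $N/(2z)$ paths $P(2z(i-1)+1,\,2zi)$ are edge-disjoint. Each has been reduced by exactly $t$ and has length $L+2z-t$. By the test of Section 2.1, all cuts used are minimum.

Each of the $s$ stages costs $N/2$. After the last stage, the $N$ edge-disjoint paths $P(i,i)$ still have length $L+1$, so the next step costs at least $N$. The ratio is at least $1+s/2=\frac12\log_2(m+1)$. □

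By Theorem 3.1(ii), the worst-case ratio is thus $\Theta(\log m)$ for oriented trees and for general dags.

## 4 Greedy reduction for a given M

Throughout this section, $M>0$ is the budget, $\lambda$ is the length reached by the run, and $R^*$ is an optimal reduction, of length $L^*$. Let $w$ be the size of the largest cut that is reduced before the algorithm stops.

### 4.1 Upper bounds

Part (iv) of the next theorem follows from (1) by the usual argument for greedy maximization [8]. Parts (i)–(iii) use the full strength of Lemma 2.2.

**Theorem 4.1** *Every run for the $(G,M)$-problem satisfies*

*(i) $\lambda\le\frac12(w+1)L^*$;*

*(ii) $\lambda\le(\sqrt{m/2}+\frac12)L^*$;*

*(iii) $\lambda\le\sqrt{2L_0L^*}$;*

*(iv) $L_0-\lambda\ge(1-1/\mathrm e)(L_0-L^*)$.*

**Proof:** We may assume $\lambda>0$, so that $T(\lambda)=M\ge M^*$. Let $u(x)=\min\{c(x),w\}$. Since $c$ is non-increasing, $u(x)=w$ for $x\le\lambda$ and $u(x)=c(x)$ for $x>\lambda$. Hence

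$$\int_0^{L_0}u(x)\,dx=M+w\lambda. \tag{4}$$

(i) Let $x_1,\dots,x_q$ be the right endpoints of the maximal intervals on which $u$ is constant. The values $u_i=u(x_i)$ are distinct integers in $\{1,\dots,w\}$. Lemma 2.2 and (4) give

$$M\ge M+w\lambda-L^*\sum_i u_i\ge M+w\lambda-L^*\,\frac{w(w+1)}2 .$$

This proves (i) and shows that $L^*>0$.

(ii) At level $\lambda$ there are $w$ independent paths of length $\lambda$. Also, every edge lies on a path and so has $d^*(e)\le L^*$. Therefore

$$w\lambda\le\sum_e d_\lambda(e)=\sum_e d(e)-M\le\sum_e d^*(e)\le mL^*.$$

Put $\rho=\lambda/L^*$. By (i), we have $\rho(2\rho-1)\le\rho w\le m$. Thus $\rho\le(1+\sqrt{1+8m})/4\le\sqrt{m/2}+\frac12$.

(iii) Let $a=\sqrt{2L_0L^*}$. We may assume $a\le L_0$, since $\lambda\le L_0$. Take $\Phi$ from Lemma 2.3. For $y\le L^*+a$ we have $y-\Phi(y)\le a/2+L^*$. For larger $y$ we have $y-\Phi(y)=a/2+L^*(y-L^*)/a$. For $y\le L_0$, both expressions are at most $a/2+L^*L_0/a=a$. Now (2), (4), and Lemma 2.3 give

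$$w\lambda\le\int_0^w\bigl(y(t)-\Phi(y(t))\bigr)\,dt\le wa .$$

(iv) We may assume $\lambda>L^*$. Integrating (1) from $\lambda$ to $L_0$ gives $M\le M\ln\frac{L_0-L^*}{\lambda-L^*}$, which is equivalent to (iv). □

The constant in (iv) is best possible. On $G(k,1)$ with $M=k!$, an optimal reduction lowers the length by at least $k$. The run of Theorem 3.4 pays $k!\,(H_k-H_i)$ to lower it by $k-i$, and so achieves only $(1-1/\mathrm e+o(1))k$.

### 4.2 A dag with ratio $\Omega(\sqrt m)$

We construct a dag in which every path contains exactly one *connector*, an edge of weight 1. The budget suffices to reduce all other edges to 0. The greedy algorithm is made to spend part of the budget on quadratically many connectors.

Fix $N\ge2$ and take $2N$ *lines*, numbered $1-N,\dots,N$. Lines with consecutive numbers are *adjacent*. The run will have phases $r=1,\dots,N$, and the $2r$ lines $1-r,\dots,r$ are *active* in phase $r$. List the active lines in order, starting from the end at which the line number is odd, and call them

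$$B_0,A_0,B_1,A_1,\dots,B_{r-1},A_{r-1}.$$

These names depend on the phase. The $A_p$ are even lines and the $B_p$ are odd lines. In phase $r$, the adjacent lines $A_p,B_p$ are *coupled*, and the adjacent lines $A_p,B_{p+1}$ are *uncoupled*. The next phase adds one line at each end. Hence two adjacent lines active in phase $r<N$ are coupled in exactly one of the phases $r$ and $r+1$.

Let $\eta_r=2$ for $r<N$ and $\eta_N=1$. Put

$$\tau_r=\eta_r(r-1)+1,\qquad \ell_r=\tau_r+\dots+\tau_N .$$

The *share* of line $B_p$ in phase $r$ is $\eta_rp$, and that of line $A_p$ is $\eta_r(r-1-p)$. The graph has the following edges.

- An even line is a single edge leaving $v_0$. Its weight is the sum of its shares.
- An odd line is a sequence of consecutive edges ending at $v_n$. It has one edge, called a *segment*, for each phase in which it is active, in increasing order of phase. The weight of a segment is the share of the line in that phase.
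- For every phase $r$ and every pair $A_p,B_p$ coupled in it, a connector of weight 1 leads from the head of $A_p$ to the tail of the phase-$r$ segment of $B_p$.

The lines have no common vertices other than $v_0$ and $v_n$. There are $N$ even lines, $N(N+1)/2$ segments, and $N(N+1)/2$ connectors. Thus $m=N^2+2N$. Every connector lies on exactly one path. Let $z_r(i)$ be the sum of the shares of line $i$ in phases $r,\dots,N$.

**Lemma 4.2** *Let lines $i$ and $i+1$ be active in phase $r$. Then $z_r(i)+z_r(i+1)$ equals $\ell_r-1$ if they are coupled in phase $r$, and $\ell_r$ otherwise.*

**Proof:** In phase $r$, the shares of a coupled pair sum to $\tau_r-1$, and those of an uncoupled pair sum to $\tau_r-1+\eta_r$. This proves the claim for $r=N$. For $r<N$ we use downward induction. A coupled pair is uncoupled in the next phase and gives $(\tau_r-1)+\ell_{r+1}=\ell_r-1$. An uncoupled pair is coupled in the next phase and gives $(\tau_r+1)+(\ell_{r+1}-1)=\ell_r$. □

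Phase $r$ consists of $\tau_r$ steps, indexed by $t=0,\dots,\eta_r(r-1)$. For each $p=0,\dots,r-1$, step $t$ lowers one edge:

- the phase-$r$ segment of $B_p$, if $t<\eta_rp$;
- the phase-$r$ connector of $A_p$ and $B_p$, if $t=\eta_rp$;
- the edge $A_p$, if $t>\eta_rp$.

During the phase, each active line loses exactly its share, and each connector of the phase drops to 0. No weight becomes negative, and all weights are 0 after phase $N$.

**Lemma 4.3** *These steps form a run, with $L_0=\ell_1=N^2-N+1$. Every cut of phase $r$ has $r$ edges.*

**Proof:** We show that after $t$ steps of phase $r$, where $0\le t\le\tau_r$, no path is longer than $\ell_r-t$. Let $P$ be a path whose connector belongs to phase $r'$. We distinguish three cases.

*Case 1.* $r'=r$. By Lemma 4.2, $P$ has length $\ell_r$ when the phase starts. It loses exactly 1 in each step of the phase.

*Case 2.* $r'<r$. The connector of $P$ and its segments from phases before $r$ have weight 0. If its two lines are coupled in phase $r$, then $P$ is no longer than the path of Case 1 on the same lines. Otherwise its lines are $A_p$ and $B_{p+1}$ for some $p$, and Lemma 4.2 shows that $P$ starts the phase with length $\ell_r$. Every step index $t$ satisfies $t>\eta_rp$ or $t<\eta_r(p+1)$. So $P$ loses at least 1 in each step of the phase.

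*Case 3.* $r'>r$. Before phase $r'$, the only edge of $P$ that can be lowered is its even line. Thus $P$ loses at most 1 per step until that phase starts, at which time it has length $\ell_{r'}$. There are $\ell_r-t-\ell_{r'}$ steps until then, so its present length is at most $\ell_r-t$.

The $r$ paths of Case 1 are edge-disjoint and have length exactly $\ell_r-t$. Each step of the phase lowers $r$ edges, so the test of Section 2.1 applies. Finally, $\ell_1=\sum_{r<N}(2r-1)+N=N^2-N+1$. □

**Theorem 4.4** *For every $N\ge2$ there is an instance of the $(G,M)$-problem without parallel edges, with $m=N^2+2N$ and $L^*=1$, and a run for which*

$$\lambda=\frac{w+1}2=\frac12\sqrt{m+1}>\frac12\sqrt{L_0L^*}.$$

**Proof:** Let $M$ be the total weight of the lines. Reducing all lines to 0 shows that $L^*\le1$. The greedy algorithm stops when the total remaining weight equals the number of connectors, which is $N(N+1)/2$. The last phase has $N$ steps, each lowering $N$ edges, and it ends with all weights 0. So the remaining weight at a level $x\le N$ is $Nx$. It follows that $\lambda=(N+1)/2<N$ and $w=N$. Theorem 4.1(i) gives $L^*\ge1$. The stated relations follow from $m+1=(N+1)^2>L_0$. □

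Thus Theorem 4.1(i) is exact, and parts (ii) and (iii) are tight up to constant factors. In particular, the worst-case ratio for the $(G,M)$-problem is $\Theta(\sqrt m)$.

## 5 Greedy reduction for the tradeoff problem

Neither of the previous two problems has a bounded ratio. For a weighted sum of their objectives, the same runs are always within a constant factor of the optimum.

**Theorem 5.1** *The worst-case ratio for the tradeoff problem is at least $1+1/\mathrm e$ and at most $1+1/\sqrt2$.*

**Proof:** Since $c$ is non-increasing, the value returned by the algorithm is

$$F=\min_x\,\bigl(x+\gamma T(x)\bigr)=\int_0^{L_0}\min\{1,\gamma c(x)\}\,dx. \tag{5}$$

We first prove the upper bound. Let $R^*$ be optimal. If $L^*=0$, then $R^*$ removes all weight and $F\le\gamma T(0)\le\gamma M^*$. Assume $L^*>0$, and take $a=(1+\sqrt2)L^*$ in Lemma 2.3. We claim that

$$L^*+\Phi(y)\ge(2-\sqrt2)\,y\qquad\text{for all }y\ge0 .$$

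This is clear for $y\le L^*$. For $y=L^*+z$ with $0\le z\le a$, the left side exceeds the right side by $(z-\sqrt2\,L^*)^2/(2a)$. For $y\ge L^*+a$, both sides have slope $1-L^*/a=2-\sqrt2$. This proves the claim. With $W=1/\gamma$, Lemma 2.3, (2), and (5) give

$$L^*+\gamma M^*\ge\gamma\int_0^W\bigl(L^*+\Phi(y(t))\bigr)\,dt\ge(2-\sqrt2)\,\gamma\int_0^Wy(t)\,dt=(2-\sqrt2)F .$$

The upper bound follows because $1/(2-\sqrt2)=1+1/\sqrt2$.

For the lower bound, take $G(k,g)$, the run of Lemma 3.3, and $\gamma=g/k!$. Recall that $L=k-g+1$. We have $\gamma c(L+j)=g/j$ for $g<j\le k$, and $\gamma c(x)\ge1$ for $0<x\le L+g$. By (5),

$$F=k+1+g(H_k-H_g).$$

Reducing the core edges gives the value $L+\gamma\,k!=k+1$. For $g=\lceil k/\mathrm e\rceil$, the quotient of these two values tends to $1+1/\mathrm e$ as $k\to\infty$. □

## 6 Dags with unique minimum cuts

The runs constructed so far choose among several minimum cuts. In this section we show that any run can be forced by a change to the graph. Consequently, no rule for breaking ties gives a bounded ratio for the $(G,L)$-problem or the $(G,M)$-problem.

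**Lemma 6.1** *Let a run on $G$ and an integer $Q\ge1$ be given. Replace every edge of $G$ by $Q$ parallel copies. One can add at most $2nL_0$ edges, each of weight at most $L_0$ and each leaving $v_0$ or entering $v_n$, so that the resulting dag $G'$ has longest path length $L_0$ and exactly one run. The cut in step $\ell$ of this run consists of all copies of the edges of $C_\ell$ and some added edges.*

**Proof:** We first describe the given run by vertex potentials. Let $f_\ell(v)$ be the length of a longest path from $v_0$ to $v$ under $d_\ell$. Put

$$\pi_{L_0}(v)=f_{L_0}(v),\qquad \pi_{\ell-1}(v)=\max\{f_{\ell-1}(v),\,\pi_\ell(v)-1\}.$$

Then $\pi_\ell(v_0)=0$ and $\pi_\ell(v_n)=\ell$. Since $f_{\ell-1}\le f_\ell\le\pi_\ell$, we have $\pi_\ell(v)-\pi_{\ell-1}(v)\in\{0,1\}$.

Call $\pi_\ell(v)-\pi_\ell(u)$ the *gap* of an edge $(u,v)$ at level $\ell$. No edge has a current weight exceeding its gap. This follows by induction, since the property holds under $d_{\ell-1}$ for both $f_{\ell-1}$ and $\pi_\ell-1$, and is preserved by a pointwise maximum. In particular, $0\le\pi_\ell(v)\le\ell$ for all $v$. An edge is *tight* if its weight equals its gap. The longest paths are exactly the paths consisting of tight edges.

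Let $S_\ell=\{v:\pi_{\ell-1}(v)=\pi_\ell(v)\}$. This set contains $v_0$ but not $v_n$. The gap of an edge drops in step $\ell$ exactly when the edge leaves $S_\ell$. Hence every tight edge leaving $S_\ell$ belongs to $C_\ell$. Conversely, by the proof of Lemma 2.1, every edge of $C_\ell$ lies on a path that is longest both before and after the step. The edge is tight at both times, so it leaves $S_\ell$. Thus $C_\ell$ is the set of tight edges leaving $S_\ell$.

We now define the added edges. For every vertex $v\ne v_0,v_n$, divide the steps into maximal intervals during which the membership of $v$ in $S_\ell$ does not change.

- In an interval with $v\in S_\ell$, the number $\pi_\ell(v)$ is constant. Add edges $(v_0,v)$ of this weight.
- In an interval with $v\notin S_\ell$, the number $\ell-\pi_\ell(v)$ is constant. Add edges $(v,v_n)$ of this weight.

We add one edge for the first interval and two for each later interval. The bounds on the number and the weights of the added edges follow. The gap of an added edge never increases as the run proceeds.

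We prove the following by induction. Before step $\ell$ on $G'$, all copies have the weights $d_\ell$, and each added edge has as its weight the minimum of its original weight and its gap. This holds initially. Whenever it holds, the longest paths of $G'$ have length $\ell$ and are exactly the paths of tight edges.

The added edges at $v$ that belong to the current interval or an earlier one are tight. Those of a later interval are not, because their gap drops at least once more before that interval begins. The two types of interval alternate. So the tight added edges at $v$ of the current type outnumber those of the other type by exactly one.

Let $C'$ be any cut of $G'$, and let $X$ be the set of vertices reachable from $v_0$ along tight edges outside $C'$. Then $v_n\notin X$, and $C'$ contains all tight edges leaving $X$. The tight edges of $G$ leaving $X$ form a cut of $G$, so $C'$ contains at least $Q|C_\ell|$ copies. For $v\ne v_0,v_n$, the cut $C'$ also contains all tight added edges $(v,v_n)$ if $v\in X$, and all tight added edges $(v_0,v)$ if $v\notin X$. This is the smaller of the two groups at $v$ exactly when $X$ and $S_\ell$ agree on $v$.

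The tight edges of $G'$ leaving $S_\ell$ have positive weight, since their gaps drop by 1 and remain non-negative. They form a cut consisting of $Q|C_\ell|$ copies and the smaller group at every vertex. By the previous paragraph, this is the unique minimum cut. Lowering its edges by 1 restores the induction hypothesis. □

**Theorem 6.2** *The following lower bounds hold for dags, with parallel edges allowed, that have exactly one run. Let $\delta>0$.*

*(i) For the $(G,L)$-problem, the ratio can exceed $H_k-\delta$ for every given integer $k=L_0-L\ge1$. There is also a family with ratio $\Omega(\log m)$.*

*(ii) For the $(G,M)$-problem, there is a family with ratio $\Omega(m^{1/8})$ in which $\lambda=\Omega(\sqrt{L_0L^*})$.*

*(iii) For the tradeoff problem, the ratio can exceed $1+1/\mathrm e-\delta$.*

**Proof:** Apply Lemma 6.1 to the earlier examples. Let $E=2nL_0^2$, which bounds the total weight of the added edges. The run on $G'$ pays at least $Q\,T(x)$ to reach level $x$. A reduction $R^*$ of $G$ yields a reduction of $G'$ with length $L^*$ and cost at most $QM^*+E$: apply $R^*$ to all copies and reduce the added edges to 0.

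For the $(G,L)$-problem, keep $L$. The ratio on $G'$ is at least $T(L)/(M^*+E/Q)$. Theorem 3.4 with large $Q$ proves the first claim of (i). In Theorem 3.6, take $Q=E$. The size of the graph then grows only polynomially, and the ratio decreases by a factor of at most 2. This proves the second claim.

For (ii), take the instance of Theorem 4.4, with $Q=E$ and budget $QM+E$. The optimal length is at most 1. For $x<(N+1)/2$ we have $T(x)\ge M+(N+1)/2-x$, because every cut has at least one edge. The run on $G'$ therefore stops at a level of at least $(N+1)/2-1$. Since $n$ and $L_0$ are $O(N^2)$, the graph $G'$ has $O(N^8)$ edges, and both claims follow.

For (iii), take the instances of Theorem 5.1 and replace $\gamma$ by $\gamma/Q$. The greedy value does not decrease, while the optimum increases by at most $\gamma E/Q$. Taking first $k$ and then $Q$ large completes the proof. □
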